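\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ok}{\mathcal{O}_k(\Theta)}

\title{Estimation Rates for Softmax Gating Multinomial Logistic\\
Mixture of Experts: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
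A softmax gating multinomial logistic mixture of experts averages several
logistic classifiers with input-dependent weights. The main theorem of Nguyen,
Akbarian, Nguyen and Ho (2024) asserts that, if no true expert is constant, the
Hellinger distance dominates a Voronoi loss, so that maximum likelihood has rate
$\sqrt{\log n/n}$ in that loss. We show that this is false as stated, so it has
no proof at full strength. We then give a short, self-contained proof of a
corrected theorem with the same loss and the same rate. Once the translation
freedom of the gate is fixed, the conclusion holds on an open set of true
parameters of full measure, provided that $k<2k_*$, where $k$ and $k_*$ are the
fitted and true numbers of experts. The threshold $2k_*$ is sharp, and an
exceptional set is unavoidable. The analytic part of the proof is one Taylor
expansion followed by the equivalence of norms in finite dimension.
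\end{abstract}

\section{Introduction}

A mixture of experts (MoE) combines simple predictors through a gate that
depends on the input \cite{JJNH}. When more experts are fitted than the data
require, some parameters converge more slowly than the density does. For
ordinary mixtures this goes back to Chen \cite{Chen}, and Manole and Ho
\cite{MH} introduced Voronoi losses to separate the fast components from the
slow ones. Nguyen, Nguyen and Ho \cite{NNH} applied such losses, taken modulo
translations of the gate, to Gaussian experts.

Classification was treated by Nguyen, Akbarian, Nguyen and Ho \cite{NANH}, whose
main theorem is our subject. Tran et al.\ \cite{Tran} later stated a local
version of its inequality for polynomial logits, and Pham et al.\ \cite{Pham}
stated an analogue for sigmoid gates. In the other direction, Zhang and Zhang
\cite{ZZ} observed that duplicating every expert defeats such inequalities for
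Gaussian experts. Identifiability of logistic mixtures with constant weights is
studied in \cite{DDN,LZB}. We know of no earlier correction of the theorem in
\cite{NANH}.

\paragraph{Problem Setup.}
Fix $K\ge2$ classes. The covariate $X$ has compact support $\cX\subset\R^d$ of
positive Lebesgue measure. (Some such condition is needed, and it is implicit in
the proofs of \cite{NANH}.) For $y\in\R^{K-1}$, put
\[
f(y)=\frac{(e^{y_1},\dots,e^{y_{K-1}},1)}{1+e^{y_1}+\dots+e^{y_{K-1}}}.
\]
An atom $\theta=(\beta,a,b)$ consists of a gate slope $\beta\in\R^d$, intercepts
$a\in\R^{K-1}$, and a matrix $b$ of expert slopes $b_1,\dots,b_{K-1}\in\R^d$. By
convention $a_K=0$ and $b_K=0$. A mixing measure $G=\sum_iw_i\delta_{\theta_i}$
with positive weights gives $Y\in\{1,\dots,K\}$ the conditional probability
vector
\begin{equation}\label{eq:model}
g_G(x)=\frac1{Z_G(x)}\sum_iw_ie^{\beta_i^\top x}f(a_i+b_i^\top x),
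\qquad Z_G(x)=\sum_iw_ie^{\beta_i^\top x}.
\end{equation}
We observe $n$ independent pairs $(X_m,Y_m)$ generated by
$G_*=\sum_{j=1}^{k_*}w_j^*\delta_{\theta_j^*}$, where $k_*\ge2$ and the experts
$(a_j^*,b_j^*)$ are distinct. Following \cite{NANH}, \emph{Regime 1} means that
every matrix $b_j^*$ is nonzero, and \emph{Regime 2} is its complement.

Replacing every $(w_i,\beta_i)$ by $(cw_i,\beta_i+t)$, with $c>0$ and
$t\in\R^d$, leaves $g_G$ unchanged. We call the result a \emph{translate} of
$G$. Exactly one translate is \emph{centered}, meaning that $\sum_iw_i=1$ and
$\sum_iw_i\beta_i=0$. We denote it by $G^\circ$. It can be computed without
knowing $G_*$.

\paragraph{Maximum Likelihood Estimation.}
Let $\Theta\subset\R^{K(d+1)}$ be compact, and let $\Ok$ consist of the measures
with at most $k$ components, each satisfying $(\log w_i,\theta_i)\in\Theta$. The
estimator $\widehat G_n$ is any maximizer of $\sum_m\log g_G(X_m)_{Y_m}$ over
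$\Ok$. With the Voronoi loss $\cD_2$ recalled in \eqref{eq:loss},
\cite[Theorem 3.1]{NANH} asserts that in Regime 1, for any $k>k_*$,
\begin{equation}\label{eq:claim}
\E\,h\big(g_G(X),g_{G_*}(X)\big)\gtrsim\cD_2(G,G_*)\qquad\text{for all }G\in\Ok,
\end{equation}
and hence that $\cD_2(\widehat G_n,G_*)\lesssim\sqrt{\log n/n}$ with high
probability.

\paragraph{Main Challenges.}
Small translates of $G_*$ already violate \eqref{eq:claim}, but this is only a
matter of normalization. The following example survives every normalization.
Take $d=1$, $K=2$ and
\begin{equation}\label{eq:swap}
G_*=\delta_{(1,0,2)}+\delta_{(0,0,-2)},\qquad
G'=\delta_{(2,0,1)}+\delta_{(0,0,-1)}.
\end{equation}
Both measures lie in Regime 1 and meet the standing assumptions of \cite{NANH}.
With $\sigma(t)=e^t/(1+e^t)$, both give the first class the probability
\[
\sigma(x)\sigma(2x)+\sigma(-x)\sigma(-2x).
\]
So the left side of \eqref{eq:claim} is $0$ at $G=G'$, while $\cD_2(G',G_*)=3$.

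The published argument has two faulty inputs. The first is the identifiability
statement \cite[Proposition 2.1]{NANH}, which \eqref{eq:swap} refutes. The second
is the linear independence of the family $\mathcal F$ in
\cite[Appendix A.1]{NANH}. It fails for every $G_*$, because \eqref{eq:model}
gives the relation
\begin{equation}\label{eq:relation}
\sum_jw_j^*e^{\beta_j^{*\top}x}\big[f(a_j^*+b_j^{*\top}x)-g_{G_*}(x)\big]=0.
\end{equation}
A correct proof has to establish identifiability where it holds, and to work
modulo \eqref{eq:relation}.

\paragraph{Contribution.}
Table~\ref{tab} summarizes the results.

\textbf{1. A corrected theorem with a short proof.} For $k<2k_*$ we prove
\eqref{eq:claim} for centered measures, and the resulting rate, for all $G_*$
outside a closed null set. We use no result from \cite{NANH}, no outside
identifiability theorem, and no empirical process theory.

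\textbf{2. The restrictions are needed.} For $k\ge2k_*$ the inequality fails at
every $G_*$ interior to the parameter space. For $k<2k_*$ it fails at some points
of Regime 1. One of these examples also strengthens the minimax bound
\cite[Theorem 3.3]{NANH} and refutes the theorem on modified gates
\cite[Theorem 4.4]{NANH}.

\begin{table}[ht]
\centering
\caption{Rates for the centered parameters, up to logarithmic factors. The last
two rows assume that $\Theta$ contains the measures of
Proposition~\ref{prop:counter}.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Setting & Atom fitted once & Atom fitted repeatedly\\
\midrule
$k<2k_*$, $G_*$ outside a closed null set & $n^{-1/2}$ & $n^{-1/4}$\\
$k\ge2k_*$, any $G_*$ & \multicolumn{2}{c}{$G_*$ is not identifiable}\\
$k>k_*$, Regime 2, standard or modified gate &
\multicolumn{2}{c}{$G_*$ is not identifiable}\\
\bottomrule
\end{tabular}
\end{table}

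\paragraph{Outline.}
Section~\ref{sec:prelim} covers identifiability, density estimation and the
loss. Sections~\ref{sec:standard} and~\ref{sec:modified} treat the standard and
modified gates, and Section~\ref{sec:discussion} compares the proof with the
original one. The appendices contain complete proofs.

\paragraph{Notations.}
We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. For
probability vectors, $h(p,q)=\|\sqrt p-\sqrt q\|/\sqrt2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:V}
V(G,G_*):=\E\|g_G(X)-g_{G_*}(X)\|_1\le2\sqrt2\;\E\,h\big(g_G(X),g_{G_*}(X)\big).
\end{equation}
Constants in $\lesssim$ and $O(\cdot)$ never depend on $G$ or $n$. A polynomial
is $O(\varepsilon)$ if all its coefficients are.

\section{Preliminaries}\label{sec:prelim}

Example \eqref{eq:swap} relies on a coincidence between slopes. The next
condition excludes such coincidences.

\begin{definition}[Nonresonance]
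The measure $G_*$ is \emph{nonresonant} if the $k_*K-1$ vectors
\[
\beta_j^*-\beta_{k_*}^*\quad(j<k_*),\qquad b_{j\ell}^*\quad(j\le k_*,\ \ell<K)
\]
are linearly independent over $\Q$.
\end{definition}

The resonant parameters form a countable union of proper linear subspaces. Hence
almost every $G_*$ is nonresonant, even when $d=1$.

\begin{proposition}[Identifiability]\label{prop:ident}
Let $G_*$ be nonresonant and let $G$ have fewer than $2k_*$ components. If
$g_G(X)=g_{G_*}(X)$ almost surely, then $G$ is a translate of $G_*$.
\end{proposition}

The proof is in Appendix~\ref{app:ident}. Density estimation needs no
identifiability.

\begin{proposition}[Density Estimation Rate]\label{prop:density}
Let $G_*\in\Ok$ and $D=kK(d+1)$. With probability $1-O(1/n)$,
\[
\E_X\,h\big(g_{\widehat G_n}(X),g_{G_*}(X)\big)\le\sqrt{(D+1)\log n/n}.
\]
\end{proposition}

This is the rate of \cite[Proposition 2.2]{NANH}. Appendix~\ref{app:density}
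derives it from Markov's inequality.

\paragraph{Voronoi-based Loss.}
The cell $\cC_j$ is the set of indices $i$ for which $\theta_j^*$ is a true atom
nearest to $\theta_i$, and its mass is $W_j=\sum_{i\in\cC_j}w_i$. For
$i\in\cC_j$, write
$\Delta\theta_i=\theta_i-\theta_j^*=(\Delta\beta_i,\Delta a_i,\Delta b_i)$. Given
$r\ge1$, set $r_j=1$ if $|\cC_j|=1$ and $r_j=r$ otherwise. The loss of
\cite{NANH} is
\begin{equation}\label{eq:loss}
\cD_r(G,G_*)=\sum_j|W_j-w_j^*|+\sum_j\sum_{i\in\cC_j}w_i
\Big[\|\Delta\beta_i\|^{r_j}+\sum_{\ell<K}
\big(|\Delta a_{i\ell}|^{r_j}+\|\Delta b_{i\ell}\|^{r_j}\big)\Big].
\end{equation}
Translating both arguments by the same $(c,t)$ multiplies $\cD_r$ by $c$. So a
bound on $\cD_r(G^\circ,G_*^\circ)$ also bounds the loss between a translate of
$G$ and $G_*$ in the normalization $w_{k_*}^*=1$, $\beta_{k_*}^*=0$ of
\cite{NANH}.

\section{Standard Softmax Gating}\label{sec:standard}

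\subsection{Generic Parameters}

\begin{theorem}[Parameter Estimation Rate]\label{thm:main}
Let $k_*\le k<2k_*$. There is an open set $\mathcal U$ of true parameters
$(\log w_j^*,\theta_j^*)_{j\le k_*}$, containing all nonresonant ones and hence
of full Lebesgue measure, such that every $G_*$ with parameters in $\mathcal U$
satisfies
\begin{equation}\label{eq:main}
\E\,h\big(g_G(X),g_{G_*}(X)\big)\gtrsim\cD_2(G^\circ,G_*^\circ)
\qquad\text{for all }G\in\Ok.
\end{equation}
The constant is locally uniform on $\mathcal U$. If also $G_*\in\Ok$, then for
some constant $C$,
\[
\PP\Big(\cD_2(\widehat G_n^\circ,G_*^\circ)>C\sqrt{\log n/n}\Big)\lesssim1/n.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It shows three further things.

(i) The weighted mean of \emph{every} cell converges at rate $\sqrt{\log n/n}$,
including cells with several members. See \eqref{eq:means}.

(ii) The proof in \cite{NANH} sets the fitted gate slopes in $\cC_{k_*}$ equal to
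$\beta_{k_*}^*$. If this constraint and $W_{k_*}=w_{k_*}^*$ are imposed in place
of centering, then the inequality holds near $G_*$ for every $k$.

(iii) Nonresonance enters only through Proposition~\ref{prop:ident} and
Lemma~\ref{lem:kernel}, which are the corrected forms of the two faulty inputs.
The proof applies unchanged to any $G_*$ that satisfies their conclusions.

\subsection{Non-identifiable Settings}

\begin{proposition}\label{prop:counter}
In each of the following cases, some $G'\in\Ok$ with at least $k_*$ atoms has
$g_{G'}=g_{G_*}$ and is not a translate of $G_*$.
\begin{enumerate}
\item[(a)] $G_*$ is given by \eqref{eq:swap}, and $\Ok$ contains both measures
displayed there.
\item[(b)] $k\ge2k_*$, and every $(\log w_j^*,\theta_j^*)$ is interior to $\Theta$.
\item[(c)] $k>k_*$, $G_*\in\Ok$, and for some $j$ with
$(\log(w_j^*/2),\theta_j^*)$ interior to $\Theta$, two different classes
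$s,s'\in[K]$ have $b_{js}^*=b_{js'}^*$.
\end{enumerate}
\end{proposition}

Case (b) is the replication argument of Zhang and Zhang
\cite[Proposition C.5]{ZZ}, applied to logistic experts. By
Proposition~\ref{prop:ident}, at a nonresonant $G_*$ no construction can use
fewer components. The slope condition in case (c) holds throughout Regime 2, and
on part of Regime 1 when $K\ge3$.

\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
In each case of Proposition~\ref{prop:counter} and for every $r\ge1$, there is
$c>0$ such that, for every $n$ and every estimator $\overline G_n\in\Ok$,
\[
\max_{G\in\{G_*,G'\}}\PP_G\big(\cD_r(\overline G_n,G)\ge c\big)\ge\tfrac12 .
\]
The same holds with $\cD_r(\overline G_n^\circ,G^\circ)$ in place of
$\cD_r(\overline G_n,G)$.
\end{theorem}

Both proofs are in Appendix~\ref{app:counter}. Case (a) shows that the rate
asserted in \cite[Theorem 3.1]{NANH} fails along with the inequality. Case (c)
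raises the lower bound on the risk in \cite[Theorem 3.3]{NANH} from $n^{-1/2}$ to
a constant. The proof given there also needs $\Theta$ to admit halved weights.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

We multiply $g_G-g_{G_*}$ by the \emph{fitted} denominator $Z_G$. The product is
linear in $G$, with a kernel that depends only on $G_*$. Its second-order Taylor
expansion is encoded by one polynomial $P_j$ for each cell. The only linear
relations are polynomial multiples of \eqref{eq:relation}, so all the $P_j$ are
close to a common polynomial $p(x)$ of degree at most two. Centering controls the
constant and linear parts of $p$. Since $k<2k_*$, some cell is a singleton, and
that cell controls the quadratic part. Thus every $P_j$ is small, and the loss
can be read from their coefficients. Compactness and identifiability handle the
measures far from $G_*$.

\section{Modified Softmax Gating}\label{sec:modified}

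The modified gate of \cite{NANH} replaces $e^{\beta_i^\top x}$ by
$e^{\beta_i^\top M(x)}$ in \eqref{eq:model}. For suitable $M$,
\cite[Theorem 4.4]{NANH} asserts that \eqref{eq:claim} then holds in Regime 2 as
well. No choice of $M$ achieves this.

\begin{corollary}\label{cor:modified}
Proposition~\ref{prop:counter}(c) and the corresponding case of
Theorem~\ref{thm:minimax} hold for the modified gate, whatever the function $M$.
\end{corollary}

Indeed, the construction in Appendix~\ref{app:counter} splits one component into
two that keep its gate slope, so it never uses the way the gate depends on $x$.

\section{Discussion}\label{sec:discussion}

\paragraph{Technical novelty.}
The proof is simpler than that of \cite{NANH} in three respects.

\textbf{(1) One expansion.} There the density difference is multiplied by the
true denominator, which leaves the fitted density inside the expansion. The
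result is split into three parts, and four multi-index Taylor expansions follow.
Here one expansion of a fixed kernel serves all cells.

\textbf{(2) A direct estimate.} Equivalence of norms replaces the argument by
contradiction, with its subsequences, normalized coefficients and Fatou's lemma.

\textbf{(3) An elementary density bound.} A finite net replaces bracketing
entropy and the general convergence theorem for maximum likelihood.

Appendix~\ref{app:ident} is additional work, made necessary by the failure of the
identifiability statement in \cite{NANH}.

Several ingredients are borrowed. The use of positive second moments in
over-fitted mixtures goes back to Chen \cite{Chen}. Gassiat and van Handel
\cite{GvH} compare density distances with the mass, mean and second moment of
each cell. Treating rationally independent exponents as free variables is Bohr's
classical device for Dirichlet series. Recovering parameters from the complex
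poles of a sigmoid comes from the theory of neural networks \cite{Fef,VB}, where
\cite{VB} also uses rational independence. The likelihood ratio bound in
Appendix~\ref{app:density} is standard; see for example \cite{WS}.

\paragraph{Limitation and future directions.}
We do not determine the exceptional set exactly. Theorem~\ref{thm:main} does not
say whether a prescribed resonant parameter belongs to $\mathcal U$, and this
includes the integer slopes used in the simulations of \cite{NANH}. As in that
paper, compactness of $\Theta$ keeps the fitted weights away from zero. Finally,
the condition $k<2k_*$ involves the unknown $k_*$. For larger $k$, the estimator
or the target of estimation has to change.

\appendix

\section{Proofs for Parameter Estimation}

\subsection{Two Lemmas}

The first lemma lets us treat the true logits as free variables.

\begin{lemma}\label{lem:free}
Let $t_1(x),\dots,t_N(x)$ be affine functions whose slopes are linearly
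independent over $\Q$. Let $R(x,t)=\sum_qp_q(x)e^{q^\top t}$ be a finite sum over
$q\in\Q^N$ with polynomial coefficients. If $R(x,t(x))=0$ for all $x\in\cX$, then
$R=0$ on $\R^d\times\R^N$.
\end{lemma}

\begin{proof}
The analytic function $R(x,t(x))$ vanishes on a set of positive measure, hence
everywhere. Different $q$ give exponents $q^\top t(x)$ with different slopes.
Exponentials with different slopes are linearly independent over the
polynomials, as one sees by comparing growth along lines in a direction that
separates the slopes. So every $p_q$ is zero.
\end{proof}

We apply the lemma to quotients by clearing denominators. These are always sums
of exponentials with positive coefficients, so they have no real zeros.

Let $\mathcal P$ be the finite-dimensional space of polynomials $P(x,\xi)$ on
$\R^d\times\R^{K-1}$ of degree at most two in $x$ and at most two in $\xi$. Write
$P(x,\nabla)f$ for the result of replacing $\xi_\ell$ by
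$\partial/\partial y_\ell$ and applying the operator to $f(y)$. For
$P=(P_1,\dots,P_{k_*})\in\mathcal P^{k_*}$, define
\[
(TP)(x)=\sum_jw_j^*e^{\beta_j^{*\top}x}
\Big\{[P_j(x,\nabla)f](a_j^*+b_j^{*\top}x)-P_j(x,0)\,g_{G_*}(x)\Big\}.
\]
Let $\cN\subset\mathcal P^{k_*}$ consist of the tuples $(p,\dots,p)$ in which $p$
depends only on $x$. By \eqref{eq:relation}, $T$ vanishes on $\cN$ for every
$G_*$.

\begin{lemma}\label{lem:kernel}
If $G_*$ is nonresonant and $TP=0$ on $\cX$, then $P\in\cN$.
\end{lemma}

\begin{proof}
Put $p_j(x)=P_j(x,0)$ and divide $TP$ by $Z_{G_*}$. With $\mu_j$ the true gate
probabilities and $y_j=a_j^*+b_j^{*\top}x$, we get
\[
\sum_j\mu_j[P_j(x,\nabla)f](y_j)
=\Big(\sum_j\mu_jp_j(x)\Big)\Big(\sum_j\mu_jf(y_j)\Big).
\]
Apply Lemma~\ref{lem:free} to the affine functions $\log(\mu_j/\mu_{k_*})$,
$j<k_*$, and $y_{j\ell}$. The identity then holds for all $x$, all
$y_1,\dots,y_{k_*}$ and all $\mu$ in the open simplex. By continuity it holds on
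the closed simplex.

At the $j$th vertex it says that $[P_j(x,\nabla)-p_j(x)]f=0$. Where
$\sum_\ell e^{y_\ell}<1$, the last coordinate of $f(y)$ is the geometric series
\[
\sum_{m\in\mathbb Z_{\ge0}^{K-1}}(-1)^{|m|}\frac{|m|!}{m!}\,e^{m^\top y},
\]
in multi-index notation. No coefficient is zero, so termwise differentiation
gives $P_j(x,m)=p_j(x)$ for all $m$. Hence $P_j=p_j$.

At the midpoint of the edge joining vertices $j\ne j'$, the identity now says
that $(p_j(x)-p_{j'}(x))(f(y_j)-f(y_{j'}))=0$. Taking $y_j\ne y_{j'}$ gives
$p_j=p_{j'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Replace all measures by their centered translates. Centering is continuous in the
parameters, so those of $G$ still range over a compact set. Fix a nonresonant
$G_0$ with $k_*$ atoms. We show that $\cD_2(G,G_*)\lesssim V:=V(G,G_*)$,
uniformly for $G_*$ in an open neighborhood of $G_0$. By \eqref{eq:V}, the union
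of these neighborhoods can serve as $\mathcal U$.

By Lemma~\ref{lem:kernel}, when $G_*=G_0$ the map $P\mapsto\E\|(TP)(X)\|_1$ is a
norm on the finite-dimensional space $\mathcal P^{k_*}/\cN$. Therefore
\begin{equation}\label{eq:norm}
\operatorname{dist}(P,\cN)\lesssim\E\|(TP)(X)\|_1 .
\end{equation}
Since $T$ depends continuously on $G_*$ and always vanishes on $\cN$, this holds
with a single constant for all $G_*$ near $G_0$.

\paragraph{Local Structure.}
Suppose that the supports of $G$ and $G_*$ are within Hausdorff distance $\rho$.
Here $\rho\le1$ is less than half the smallest distance between true atoms, and
it will be fixed in Step 3. The cells are then disjoint and nonempty, and
$\|\Delta\theta_i\|\le\rho$. Put
\[
S=\sum_iw_i\|\Delta\theta_i\|^2,\qquad\varepsilon=V+\rho S.
\]
The implied constants below do not depend on $\rho$.

\medskip\noindent\textbf{Step 1: Expansion.}
Let $\Phi_\theta(x)=e^{\beta^\top x}[f(a+b^\top x)-g_{G_*}(x)]$. By
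\eqref{eq:model} and \eqref{eq:relation},
\[
Z_G\,(g_G-g_{G_*})=\sum_iw_i\Phi_{\theta_i}-\sum_jw_j^*\Phi_{\theta_j^*}.
\]
For $i\in\cC_j$, set
$L_i(x,\xi)=\Delta\beta_i^\top x+(\Delta a_i+\Delta b_i^\top x)^\top\xi$. The
$m$th derivative of $\Phi_\theta(x)$ at $\theta_j^*$ in the direction
$\Delta\theta_i$ is
\[
e^{\beta_j^{*\top}x}\big\{[L_i(x,\nabla)^mf](a_j^*+b_j^{*\top}x)
-L_i(x,0)^mg_{G_*}(x)\big\}.
\]
Define $P_j\in\mathcal P$ by
\begin{equation}\label{eq:P}
w_j^*P_j=(W_j-w_j^*)+\sum_{i\in\cC_j}w_iL_i+\frac12\sum_{i\in\cC_j}w_iL_i^2 .
\end{equation}
Taylor's theorem gives $Z_G(g_G-g_{G_*})=TP+O(\rho S)$ uniformly on $\cX$. As
$Z_G$ is bounded, \eqref{eq:norm} yields a polynomial $p(x)$ of degree at most
two such that
\begin{equation}\label{eq:common}
P_j=p+O(\varepsilon)\qquad\text{for every }j.
\end{equation}

\noindent\textbf{Step 2: The polynomial $p$ is $O(\varepsilon)$.}
Since $\sum_jw_j^*=1$, we have $p=\sum_jw_j^*P_j+O(\varepsilon)$. The constant
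term of this sum is $\sum_j(W_j-w_j^*)=0$. So $p(0)=O(\varepsilon)$, and
\eqref{eq:common} gives
\begin{equation}\label{eq:mass}
W_j-w_j^*=O(\varepsilon)\qquad\text{for every }j.
\end{equation}
The coefficient vector of $x$ in the same sum is $\sum_iw_i\Delta\beta_i$. By
centering it equals $\sum_j(w_j^*-W_j)\beta_j^*$, so the linear part of $p$ is
$O(\varepsilon)$.

Since $k<2k_*$, some cell is a singleton, say $\cC_j=\{i\}$. The linear part of
$w_j^*P_j(x,0)$ is $w_i\Delta\beta_i^\top x$, which is $O(\varepsilon)$ by
\eqref{eq:common}. Its quadratic part $\frac12w_i(\Delta\beta_i^\top x)^2$ is
then $O(\varepsilon)$ as well, because $\|\Delta\beta_i\|\le1$. By
\eqref{eq:common}, so is the quadratic part of $p$. Hence $p$ and all the $P_j$
are $O(\varepsilon)$.

(In the setting of comment (ii) after Theorem~\ref{thm:main}, we have
$P_{k_*}(x,0)=0$. The conclusions of this step then follow at once from
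\eqref{eq:common}, for any $k$.)

\medskip\noindent\textbf{Step 3: Reading off the loss.}
The coefficients of $x_m^2$, $\xi_\ell^2$ and $x_m^2\xi_\ell^2$ in $L_i^2$ are
the squares of the coordinates of $\Delta\theta_i$, and these monomials do not
occur in $L_i$. Summing their coefficients in \eqref{eq:P} over all cells gives
$S\lesssim\varepsilon=V+\rho S$. Fix $\rho$ small enough to absorb the last term.
Then $S\lesssim V$ and $\varepsilon\lesssim V$.

The left side of \eqref{eq:P} and its first and last terms are now $O(V)$. So the
middle term is $O(V)$ too, that is,
\begin{equation}\label{eq:means}
\Big\|\sum_{i\in\cC_j}w_i\Delta\theta_i\Big\|\lesssim V\qquad\text{for every }j.
\end{equation}
In $\cD_2(G,G_*)$, the mass terms are bounded by \eqref{eq:mass}, the singleton
cells by \eqref{eq:means}, and the other cells by $S$. Thus
$\cD_2(G,G_*)\lesssim V$.

\paragraph{Global Structure.}
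Consider the $G$ whose support is at Hausdorff distance at least $\rho/2$ from
that of $G_0$. Their parameters form a compact set. On it, $V(G,G_0)$ is
continuous, and it is positive by Proposition~\ref{prop:ident}. Hence it is at
least $2c$ for some $c>0$. Shrink the neighborhood of $G_0$ so that
$V(G_*,G_0)\le c$ and the supports of $G_*$ and $G_0$ are within $\rho/2$. Every
$G$ not covered by the local argument then has $V(G,G_*)\ge c$, while
$\cD_2(G,G_*)$ is bounded.

This proves \eqref{eq:main}. The rate follows from
Proposition~\ref{prop:density}.\qed

\subsection{Proofs of Proposition~\ref{prop:counter} and
Theorem~\ref{thm:minimax}}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
(a) The measures in \eqref{eq:swap} have the same density and different experts.

(b) Let $G'=G_*+\sum_jw_j^*\delta_{(\beta_j^*+t,\,a_j^*,\,b_j^*)}$ for a small
$t\ne0$. The numerator and denominator in \eqref{eq:model} are both multiplied by
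$1+e^{t^\top x}$. Since $G'$ has $2k_*$ distinct atoms, it is not a translate of
$G_*$.

(c) Replace component $j$ by two components of weight $w_j^*/2$ with the same
$\beta_j^*$ and $b_j^*$. In them, replace $(e^{a_{js}^*},e^{a_{js'}^*})$ by
$(e^{a_{js}^*}\pm t,\ e^{a_{js'}^*}\mp t)$ for a small $t>0$. Since
$b_{js}^*=b_{js'}^*$, both new experts have the same denominator as the old one,
so their average is the old expert. Subtracting a constant from all intercepts of
a new expert restores $a_K=0$ without changing that expert. The resulting $G'$
has $k_*+1$ distinct atoms and the same density as $G_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
If $\cD_r(H_m,G)\to0$ along a sequence $H_m\in\Ok$, then $H_m\to G$ weakly. Since
$G_*\ne G'$, it follows that
\[
c:=\inf_{H\in\Ok}\max\{\cD_r(H,G_*),\cD_r(H,G')\}>0.
\]
So one of the two events in the theorem always occurs. The data have the same law
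under $G_*$ and $G'$, so one of these events has probability at least $1/2$. The
same argument applies after centering, because $G_*^\circ\ne(G')^\circ$.
\end{proof}

\section{Proof for Density Estimation}\label{app:density}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Put $H^2(G)=\E\,h^2(g_G(X),g_{G_*}(X))$ and
$\Lambda(G)=\prod_{m\le n}g_G(X_m)_{Y_m}/g_{G_*}(X_m)_{Y_m}$. Let $B$ be the set
of parameter vectors in $\Theta\sqcup\dots\sqcup\Theta^k$ with
$H^2(G)>(D+1)\log n/n$. Each of these $k$ pieces is bounded and lies in a space
of dimension at most $D$. So $B$ contains a $(1/n)$-net of itself with $O(n^D)$
points.

On each piece, $\log g_G(x)_s$ is $L$-Lipschitz in the parameters, for some $L$
independent of $x\in\cX$ and $s$. Since $\Lambda(\widehat G_n)\ge1$, the event
$\widehat G_n\in B$ forces $\Lambda(G)\ge e^{-L}$ at some net point $G$. At each
net point, Markov's inequality gives
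\[
\PP\big(\Lambda(G)\ge e^{-L}\big)\le e^{L/2}\,\E\sqrt{\Lambda(G)}
=e^{L/2}\big(1-H^2(G)\big)^n\le e^{L/2}n^{-D-1}.
\]
A union bound and the inequality $\E h\le(\E h^2)^{1/2}$ finish the proof.
\end{proof}

\section{Proof of Identifiability}\label{app:ident}

Translate $G_*$ so that $w_{k_*}^*=1$ and $\beta_{k_*}^*=0$. Write the true and
fitted logits as
\[
u_j=\log w_j^*+\beta_j^{*\top}x,\quad y_j=a_j^*+b_j^{*\top}x,\qquad
\gamma_i=\log w_i+\beta_i^\top x,\quad\eta_i=a_i+b_i^\top x,
\]
so that $u_{k_*}=0$. Put $u=(u_1,\dots,u_{k_*-1})$ and
$Z_*=\sum_{j\le k_*}e^{u_j}$. Extend the slopes of $u$ and $y$ to a $\Q$-basis of
the rational span of all true and fitted slopes. Let $z$ collect the linear
functions of $x$ whose slopes are the added basis vectors. Then $\gamma_i$ and
$\eta_i$ are affine functions of $(u,y,z)$ with rational slopes.

By continuity, $g_G=g_{G_*}$ on all of $\cX$. Lemma~\ref{lem:free} therefore
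gives
\begin{equation}\label{eq:lift}
Z_*\sum_ie^{\gamma_i}f(\eta_i)
=\Big(\sum_ie^{\gamma_i}\Big)\sum_je^{u_j}f(y_j)
\end{equation}
for \emph{free} real variables $(u,y,z)$. We first solve this equation for two
classes, where each $y_j$ is a scalar.

\begin{lemma}\label{lem:binary}
Let $1\le|F|<2k_*$. For $i\in F$, let $\gamma_i$ be a real affine function of
$(u,y,z)$ with rational slope, and let $\sigma_i$ be $0$, $1$, or the sigmoid of
a real affine function. Put $Z=\sum_{i\in F}e^{\gamma_i}$, and suppose that
\begin{equation}\label{eq:binary}
Z_*\sum_{i\in F}e^{\gamma_i}\sigma_i=Z\sum_je^{u_j}\sigma(y_j).
\end{equation}
Then $Z/Z_*=e^\tau$ with $\tau$ affine. Moreover, there are a partition
$F=I_1\sqcup\dots\sqcup I_{k_*}$ and constants $\alpha_i>0$ with
$\sum_{i\in I_j}\alpha_i=1$ such that
\[
e^{\gamma_i}=\alpha_ie^{\tau+u_j},\qquad\sigma_i=\sigma(y_j)\qquad(i\in I_j).
\]
\end{lemma}

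\begin{proof}
\textbf{Step 1: Residues.}
Let $\omega=\pi\sqrt{-1}$. The poles of $\sigma$ are the odd multiples of
$\omega$, and each is simple with residue $1$. Let $I_j$ be the set of $i$ such
that $\sigma_i=\sigma(\lambda_iy_j)$ for an odd integer $\lambda_i$. These sets
are disjoint.

Fix all variables except $y_j$ at real values, and continue \eqref{eq:binary}
meromorphically in $y_j$. For real $\lambda$ and $c$, the function
$\sigma(\lambda y_j+c)$ has a pole at $y_j=\omega$ exactly when $c=0$ and
$\lambda$ is odd. So, if the fixed values avoid finitely many hyperplanes,
$\sigma_i$ has a pole there exactly when $i\in I_j$. Comparing residues gives
\begin{equation}\label{eq:res}
e^{u_j}Z=Z_*\sum_{i\in I_j}\lambda_i^{-1}e^{\gamma_i}\qquad\text{at }y_j=\omega.
\end{equation}
Both sides are entire, so this holds for all complex values of the other
variables.

\medskip\noindent\textbf{Step 2: All $\gamma_i$ have the same slope in $(y,z)$.}
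Otherwise, group the indices by this slope. Some group $J$ has fewer than $k_*$
members. Hence there is a nonzero $\nu\in\mathbb Z^{k_*-1}$ that has the same
inner product with the $u$-slopes of all $\gamma_i$, $i\in J$, since this imposes
at most $k_*-2$ rational linear conditions. At $u=t\nu$, the function $Z_*$ is a
Laurent polynomial in $e^t$ with at least two terms. So it vanishes for some
complex $t$.

At this value of $u$, the function $Z$ is an exponential sum $E(y,z)$ with fewer
than $2k_*$ terms. It is nonzero, because the coefficients contributed by $J$
have the same complex argument and cannot cancel. By \eqref{eq:res}, it vanishes
on each of the $k_*$ hyperplanes $y_j=\omega$.

However, a nonzero exponential sum that vanishes on each of
$y_1=\omega,\dots,y_m=\omega$ has at least $2^m$ terms. To see this, write it as
$\sum_qe^{qy_m}E_q$, with distinct $q$ and nonzero $E_q$ free of $y_m$. There are
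at least two summands, since the sum vanishes at $y_m=\omega$. Each $E_q$ vanishes
on the first $m-1$ hyperplanes, so induction applies. As $2^{k_*}\ge2k_*$, we have
a contradiction.

\medskip\noindent\textbf{Step 3: Positivity.}
Dividing all $e^{\gamma_i}$ by a common exponential, we may now assume that they
depend only on $u$. Then \eqref{eq:res} is an identity in $u$. Its left side is
positive for real $u$, so no $I_j$ is empty. Since $|F|<2k_*$, some $I_j$ is a
singleton, and \eqref{eq:res} for that $j$ shows that $Z/Z_*$ is the exponential
of an affine function. Dividing by it as well, we may assume that $Z=Z_*$. Then
\[
e^{u_j}=\sum_{i\in I_j}\lambda_i^{-1}e^{\gamma_i},
\qquad\text{and so}\qquad
\sum_{i\in F}e^{\gamma_i}=Z_*=\sum_j\sum_{i\in I_j}\lambda_i^{-1}e^{\gamma_i}.
\]
Since $\lambda_i^{-1}\le1$, the second identity forces the sets $I_j$ to cover
$F$ and every $\lambda_i$ to equal $1$. The first then reads
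$e^{u_j}=\sum_{i\in I_j}e^{\gamma_i}$. By linear independence of exponentials,
each of these positive summands is a constant multiple of $e^{u_j}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
Fix a class $s<K$. In \eqref{eq:lift}, replace $y_{j\ell}$ by $y_{j\ell}-t$ for
all $j$ and all $\ell\in[K-1]\setminus\{s\}$. Let $F_s$ be the set of $i$ for
which the coefficient of $t$ in $\gamma_i$ takes its largest value $\kappa$.
Divide by $e^{\kappa t}$ and let $t\to\infty$. Only the indices in $F_s$ remain.

Each expert converges to its softmax restricted to the classes whose logits have
the largest coefficient of $t$. For the true experts these classes are $s$ and
$K$. By positivity, the limit of each fitted expert in $F_s$ is also supported on
$\{s,K\}$. Its $s$th coordinate is therefore $0$, $1$ or $\sigma(\eta_{is})$. The
$s$th coordinate of the limiting identity is thus \eqref{eq:binary}, with $y_{js}$
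as $y_j$ and the other $y_{j\ell}$ included in $z$.

By Lemma~\ref{lem:binary}, $F_s$ has at least $k_*$ members, and their $\gamma_i$
share one $(y,z)$-slope. Membership in $F_s$ depends only on that slope, so $F_s$
is the whole group of indices with that slope. Only one such group can have $k_*$
or more members. Hence $F_s=F$ does not depend on $s$. Neither does
$e^\tau=\sum_{i\in F}e^{\gamma_i}/Z_*$, nor the partition, which is determined by
the slopes of $\gamma_i-\tau$. So for $i\in I_j$ we have
$e^{\gamma_i}=\alpha_ie^{\tau+u_j}$ and $\eta_{is}=y_{js}$ for every $s<K$.
Returning to the variable $x$, this says that the components in $F$ form a
translate of $G_*$.

Finally, \eqref{eq:lift} is linear in $G$, and it holds for the components in $F$
alone. If there were other components, they would therefore satisfy
\eqref{eq:lift} by themselves. By the argument above there would be at least
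$k_*$ of them, which is impossible because $G$ has fewer than $2k_*$ components.
\end{proof}

\end{document}
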